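\documentclass[onecolumn,amsmath,amssymb,aps,prl]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\medskip{\em #1--}}
\newcommand{\stmt}[1]{\par\smallskip\noindent{\bf #1.}}
\newcommand{\pf}{\par\smallskip\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\square$\par\smallskip}
\begin{document}
\title{Transition to Chaos in Dense Networks of Threshold Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study recurrent networks of $N$ threshold crossing neurons without reset. The neurons receive independent smooth Gaussian inputs and interact through smooth, delayed postsynaptic potentials of finite duration. The weight matrix is prescribed and dense, with operator norm comparable to its column norms. We measure the Lyapunov exponent of an infinitesimal, spatially extended perturbation over any diverging time that is at most polynomial in $N$, and prove that for large $N$ it is the root of one explicit equation. Chaos begins at weights of order $(N\log N)^{-1/2}$, and we find the exact constant. At the usual scale $N^{-1/2}$ the network is chaotic for every coupling strength, and the exponent diverges with $N$. The logarithm comes from the tail of the universal spike correlation peak of two strongly correlated neurons.
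\end{abstract}
\maketitle

A cortical neuron answers repeated injections of one fluctuating current with nearly the same spike times~\cite{Mainen}, yet cortical circuits appear to be very sensitive to small perturbations~\cite{London}. At what coupling does a network of reliable neurons become chaotic? For rate units the answer comes from dynamical mean field theory~\cite{SCS}. For binary units the same theory predicts that finite perturbations grow at an infinite rate~\cite{Binary}. For spiking neurons, stability has been established in inhibitory pulse coupled networks~\cite{Jahnke}, while positive Lyapunov exponents are known mostly from simulations~\cite{Numerics}. Two analytical studies are closest to ours. Banerjee linearized the dynamics in the spike times and derived a criterion for sensitivity under statistical assumptions on the trajectory~\cite{Banerjee}. Dou, Chen, Lin and Xiao gave the exponent of a single integrate-and-fire neuron and upper bounds for recurrent networks; in their feedforward error bounds, slow threshold crossings cost one logarithm per layer~\cite{Dou}. Neither study evaluates the exponent of a large recurrent network.

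Here we evaluate it for the threshold crossing model of Tchumatchenko, Malyshev, Geisel, Volgushev and Wolf~\cite{Source}. They found a universal spike correlation peak for two unconnected neurons whose input correlation $r$ is close to $1$, and they proposed to look for self-consistent correlations in networks with a given connectivity. We treat the strong correlation end of that problem, namely whether two trials of one network stay perfectly correlated. For dense networks with delayed synapses, under the assumptions listed below, we obtain: 1) an equation for the Lyapunov exponent, valid up to polynomially long times, 2) the exact onset of chaos, 3) a divergence of the exponent at weights of order $N^{-1/2}$ whose leading term depends only on the delay, 4) the factor by which a network near the onset amplifies a small decorrelation of its input. No randomness of the weights and no mean field closure is assumed.

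\head{Framework} The voltage of neuron $i$ is
\begin{align}
V_i(t)=\eta_i(t)+u_i(t),\qquad u_i(t)=\sum_{j=1}^N W_{ij}\sum_{s\in\mathcal S_j}h(t-s).\label{Model}
\end{align}
The spike train $\mathcal S_j$ consists of the times $s\ge0$ at which $V_j(s)=\psi_j$ and the speed $v_s=\dot V_j(s)$ is positive. As in Ref.~\cite{Source} there is no reset. The postsynaptic potential $h\ne0$ is infinitely differentiable and supported in $[D,L]$, where $D=\min\operatorname{supp}h>0$ is the delay.

The inputs are $\eta_i(t)=\int\gamma(t-s)\,dB_i(s)$ with independent Brownian motions $B_i$. The filter $\gamma$ is smooth on $\mathbb R$, it and all its derivatives are square integrable, and $\min\operatorname{supp}\gamma=0$. Put $\sigma^2=\E\eta_i^2$ and $\tau_s^2=\sigma^2/\E\dot\eta_i^2$. The firing rate of the uncoupled neuron~\cite{Rice} and the density of $(\eta_i,\dot\eta_i)$ at $(\psi_i,0)$ are
\begin{align}
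\nu_i=\frac{e^{-\psi_i^2/2\sigma^2}}{2\pi\tau_s},\qquad \rho_i=\frac{\nu_i\tau_s^2}{\sigma^2}.
\end{align}
Brackets denote population averages, $\av{x}=N^{-1}\sum_ix_i$, and $\ell=\log N$.

We fix $h$, $\gamma$ and an arbitrary constant $K\ge1$, and let $N\to\infty$. Thresholds and weights are deterministic, and $|\psi_i|\le K$. We assume that there are numbers $g>0$ and $a_i\in[1/K,K]$, scaled so that $\av{a\rho}=1$, with
\begin{gather}
\sum_i a_i\rho_iW_{ij}^2=(1+o(1))\,g^2a_j\quad\text{uniformly in }j,\label{Perron}\\
|W_{ij}|\le Kg/\sqrt N,\qquad \|W\|\le Kg,\qquad 1/(K\ell)\le g^2\le K.\label{Dense}
\end{gather}
Here $\|W\|$ is the operator norm. By Eq.~\ref{Perron}, $g^2$ is asymptotically the spectral radius of the nonnegative matrix $(\rho_iW_{ij}^2)$. After scaling, the conditions hold for typical samples of independent, identically distributed, bounded and centered weights, and for their symmetric and antisymmetric versions. They also hold for fully ordered sign patterns such as Hadamard matrices.

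\head{Spike time sensitivity} Because of the delay, Eq.~\ref{Model} is solved on successive intervals of length $D$. On each of them $V_i$ is a smooth Gaussian process given the past. Almost surely it is never tangent to the threshold, by Bulinskaya's lemma~\cite{AW}. Replace $\eta_i$ by $\eta_i+\varepsilon f_i$ with smooth $f_i$, and let $X_i=\partial_\varepsilon V_i$ at $\varepsilon=0$. By the implicit function theorem a spike of neuron $j$ at time $s$ moves by $-\varepsilon X_j(s)/v_s$ to first order. Hence
\begin{align}
X_i(t)=f_i(t)+\sum_jW_{ij}\sum_{s\in\mathcal S_j}h'(t-s)\frac{X_j(s)}{v_s}.\label{Tangent}
\end{align}

The following heuristic explains the result. In an uncoupled pair with $r\approx1$, the shift of a spike is a Gaussian variable divided by a Rayleigh distributed speed. Its density is $(2\tau^*)^{-1}(1+\tau^2/\tau^{*2})^{-3/2}$ with $\tau^*=\sqrt{2(1-r)}\,\tau_s$, and the universal peak of Ref.~\cite{Source} is the Taylor expansion of this function. Its variance diverges logarithmically, because slow spikes occur at rate $\rho\,v\,dv$ and contribute $v^{-2}$ each. Among $N$ neurons the slowest spike has $v\approx N^{-1/2}$, which cuts the integral off at $\rho\ell/2$. The gain of the network should therefore be
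\begin{align}
\Gamma=\tfrac12\,g^2\log N .
\end{align}

\head{Lyapunov exponent} We apply a deterministic smooth pulse $f$ supported in $[0,D]$, with $|f_i|\le K$ and $\int\av{f^2}dt\ge1/K$. The exponent measured over the time $T$ is
\[
\lambda_N(T)=\frac1{2T}\log\int_{T-L}^T\av{X(t)^2}\,dt .
\]
As usual, $O_P(1)$ denotes a tight sequence and $o_P(1)$ one that tends to zero in probability.

\stmt{Theorem 1} {\em Assume Eqs.~\ref{Perron} and \ref{Dense}, and let $\lambda_*$ be the unique real root of
\begin{align}
\Gamma\int_D^Lh'(\tau)^2e^{-2\lambda_*\tau}\,d\tau=1.\label{Main}
\end{align}
If $T=T_N\to\infty$ and $T\le N^K$, then $\lambda_N(T)=\lambda_*+o_P(1+|\lambda_*|)$.}\par\smallskip

The wiring thus enters only through $g$. The root is positive exactly when $\Gamma\int h'^2>1$. For equal thresholds and $|W_{ij}|=w$ we have $g^2=\rho Nw^2$, so chaos begins at
\begin{align}
w_c=\frac{\sigma}{\tau_s}\Big(\frac{2}{\nu\,N\log N\int h'^2}\Big)^{1/2}.
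\end{align}
For any fixed $g>0$, however small, $\lambda_*\sim(\log\log N)/(2D)$.

The same gain controls the transfer of strong correlations. Give a second trial the inputs $r\eta_i+\sqrt{1-r^2}\,f_i$, where $f$ is now an independent copy of $\eta$. Let $X$ solve Eq.~\ref{Tangent} and put
\[
Q(t)=\av{a\rho\,X(t)^2}.
\]
As $r\to1$ at fixed $N$, the mean square voltage difference between the trials, with weights $a_i\rho_i$, is $2(1-r)Q(t)+o(1-r)$.

\stmt{Theorem 2} {\em Assume Eqs.~\ref{Perron} and \ref{Dense}, and let $\Gamma\to\Gamma_0\in(0,\infty)$. For every fixed $T$, $Q\to\sigma^2M$ in probability in $L^1[0,T]$, where
\[
M(t)=1+\Gamma_0\int_0^th'(t-s)^2M(s)\,ds .
\]
As $t\to\infty$, $M(t)$ increases to $(1-\Gamma_0\int h'^2)^{-1}$ if $\Gamma_0\int h'^2<1$, and to infinity otherwise.}\par\smallskip

The proofs start from estimates for one neuron. These give upper and lower bounds that settle the case $\Gamma\to\infty$. For bounded $\Gamma$ we then derive a renewal equation for $Q$.

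\head{Conditional spike statistics} Fix $\delta\in(0,D/4]$. Choose $\Delta=D/d$ with an integer $d\ge16$, and an integer $\kappa$, such that
\begin{align}
h'\ne0\ \text{ on }\ [(\kappa-1)\Delta,(\kappa+2)\Delta]\subset(D,D+\delta).\label{Lag}
\end{align}
Put $P=\lceil L/\Delta\rceil+1$ and $\beta=\lceil5K\rceil+17$. Positive constants $c,C$ may depend on $h,\gamma,K$ and these choices, but not on $N$ or on time.

Window $n$ is $I_n=[n\Delta,(n+1)\Delta)$. Let $\G_n$ be generated by all Brownian increments before $t_n=(n-1)\Delta$. Put $\Omega_n=[t_n,t_n+D/2]$ and $\Omega_n'=[t_n+\Delta,t_n+D/2]$, so that $\Omega_n'\supset I_n\cup I_{n+1}$. Both $u$ and $X$ are $\G_n$-measurable up to time $t_n+D$. On $\Omega_n$ we therefore have
\[
V_j=b_j+\tilde\eta_j,\qquad \tilde\eta_j(t)=\int_{t_n}^t\gamma(t-s)\,dB_j(s),
\]
where the $b_j$ are $\G_n$-measurable and the $\tilde\eta_j$ are independent of each other and of $\G_n$. Let $U_j$ be the norm of $b_j$ in $C^\beta(\Omega_n)$.

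\stmt{Lemma 1} {\em Given $\G_n$, the upcrossings of one neuron in $\Omega_n'$ have the following properties.

(a) The pairs $(s,v_s)$ have intensity $v\,p_s(\psi,v)\,ds\,dv$. Here $p_s$ is a Gaussian density with mean $(b(s),\dot b(s))$, whose covariance does not depend on $b$ and has eigenvalues in $[c,C]$.

(b) For every $\phi\in L^2(\Omega_n')$, $\ \E\sum_{s\ne s'}|\phi(s)\phi(s')|/(v_sv_{s'})\le C\log(2+U)\int\phi^2$.

(c) For $x\ge1$, the probability of at least $x$ upcrossings is at most $C(1+U)x^{2-\beta}$.

(d) Let $U\le A$ and $|b(t_n)-\psi|\ge1/A$. The event that there is exactly one upcrossing in $\Omega_n$, at time $s$ and with speed $v$, has density at least $c(A)v$ on $I_n\times(0,1)$.}

\pf The law of $\tilde\eta$ has full support among the $C^3$ functions on $\Omega_n$ that vanish at $t_n$ together with three derivatives. Otherwise some nonzero signed measure $\pi$ on $(t_n,t_n+D/2]$ would satisfy $\int\gamma'''(t-s)\pi(dt)=0$ for all $s>t_n$. By Titchmarsh's theorem~\cite{Titchmarsh}, the right end points of supports add under convolution. Since $\min\operatorname{supp}\gamma'''=0$, this forces $\pi=0$. The same argument applies in $C^2$. In particular, the derivatives and divided differences used below have nondegenerate joint laws on $\Omega_n'$, uniformly by compactness.

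We use Rice's formula~\cite{AW} for $k=1,2$. The expected sum of a weight $F\ge0$ over distinct crossing times $s_1,\dots,s_k$ is the integral of
\[
\E\Big[F\prod_{l}|\dot V(s_l)|\ \Big|\ V(s_1)=\dots=V(s_k)=\psi\Big]
\]
times the density of $(V(s_1),\dots,V(s_k))$ at $(\psi,\dots,\psi)$. The weight may be a Borel function of the times and speeds, multiplied by the indicator of an open set of times and paths. This gives (a).

For (b), let $\tau=s'-s>0$ and consider the divided differences
\[
z=(V(s),\,V[s,s'],\,V[s,s,s'],\,V[s,s,s',s'])=(z_0,z_1,z_2,z_3).
\]
If $V(s)=V(s')$, then $z_1=0$, $z_2=-\dot V(s)/\tau$ and $z_3=(\dot V(s)+\dot V(s'))/\tau^2$. Two upcrossings thus require $|z_2|\le\tau|z_3|$. The density of $z$ is at most $Ce^{-c|z-\E z|^2}$, and $|\E z_3|\le U$. The weight $1/(v_sv_{s'})$ cancels the speeds in Rice's formula and leaves a kernel bounded by $C\tau^{-1}\min\{1,\tau(1+U)\}$. Its integral over $\tau$ is at most $C\log(2+U)$. Now use $2|\phi(s)\phi(s')|\le\phi(s)^2+\phi(s')^2$.

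For (c) we may take $x\ge2\beta$. Cut $\Omega_n'$ into $\lfloor x/\beta\rfloor$ equal pieces. If there are $x$ crossings, one piece contains $\beta$ of them. At its left end Rolle's theorem gives $|V-\psi|\le C\|V\|_{C^\beta}x^{-\beta}$. We have $\|V\|_{C^\beta}\le U+x$ except with probability $Ce^{-cx^2}$, and $V$ has a bounded density at each end point. A union bound gives $Cx(U+x)x^{-\beta}+Ce^{-cx^2}$.

For (d), consider the pairs $(s,V)$ such that $\ddot V<0$ on some closed interval around $s$, while $V\ne\psi$ or $\dot V<0$ at every point outside its interior. They form an open set $\mathcal O$ in the $C^2$ topology. On $\mathcal O$, an upcrossing at $s$ is the only one. Condition on $V(s)=\psi$ and $\dot V(s)=v\in[0,1]$. Gaussian regression is a continuous projection onto these constraints. So the conditional law has in its support every $C^2$ function that meets them and agrees with $b$ to second order at $t_n$. Since $b(t_n)\ne\psi$, one such function lies in $\mathcal O$: it gets below the threshold, by one transversal descent if necessary, and returns only along a concave arc at $s$. The conditional probability of $\mathcal O$ is therefore positive. It is lower semicontinuous in $(b,\psi,s,v)$, and these parameters lie in a compact set when $b$ carries the $C^2$ topology. Hence it is at least $c(A)$, and so is $p_s(\psi,v)$. Rice's formula gives (d). \eop

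\head{Network activity and upper bounds} Call window $n$ regular if $\av{U^2}\le A_0$ and $\av{\|u\|^2_{C^1(\Omega_n)}}\le A_0g^2$. This event belongs to $\G_n$.

\stmt{Lemma 2} {\em For a suitable constant $A_0$, all windows $n\le N^{K+1}$ are regular with probability tending to one.}

\pf Let $Y_k$ be the population average of the squared spike count in $I_k$. Apply $\|W\|\le Kg$ to $u$ and its first $\beta+1$ derivatives, and then use the Sobolev inequality. This gives
\[
\av{\|u\|^2_{C^\beta(\Omega_n)}}\le Cg^2\max_{k\le n-2}Y_k .
\]
The $b_j-u_j$ are independent copies of a smooth Gaussian process, so the average of their squared norms is at most $C$ except with probability $e^{-cN}$. Thus $\av{U^2}\le C_1(1+\max_{k\le n-2}Y_k)$.

By Lemma 1(c), the squared count of neuron $j$ in $I_n$ has conditional mean at most $C(1+U_j)$. Some count exceeds $N^{1/5}$ with probability at most $C(1+\av U)N^{-K-2}$. Outside this event and another of probability $e^{-2N^{1/5}}$, Hoeffding's inequality for the truncated counts gives $Y_n\le C_2(1+\av{U^2}^{1/2})$. Because of the square root, a large enough constant bound on the $Y_k$ reproduces itself. Each step of this induction fails with probability $O(N^{-K-2})$. \eop

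From now on, conditional estimates are made on regular windows. For $\G_k$-measurable functions $\phi_j$ on $I_k$, with $L^2$ norms $\|\phi_j\|$, put
\[
S_j[\phi]=\sum_{s\in\mathcal S_j\cap I_k}|\phi_j(s)|/v_s .
\]
Let $S_j^{v_0}$ keep only the spikes with $v_s\ge v_0$. Regularity implies $\log(2+U_j)\le C\ell$. Given $\G_k$, Lemma 1(a,b) yields
\begin{align}
\E S_j\le C\|\phi_j\|,\qquad \E(S_j^{v_0})^2\le C(\ell+|\log v_0|)\|\phi_j\|^2.\label{Moments}
\end{align}
Some spike of the network in $I_k$ is slower than $v_0$ with probability at most $CNv_0^2$. Taking $v_0^2=1/(Nx)$ and using Markov's inequality, we get
\begin{align}
\PP\big(\av{S[\phi]^2}>x\ell\av{\|\phi\|^2}\,\big|\,\G_k\big)\le C(1+\log x)/x,\qquad x\ge1.\label{Tail}
\end{align}

Until the proof of Theorem 2, $f$ is the pulse of Theorem 1. Define
\[
m_n=\int_{I_n}\av{X^2}\,dt,\qquad \mu_n=\sum_{k=n-P}^nm_k,\qquad
\zeta_j^k(t)=\sum_{s\in\mathcal S_j\cap I_k}h'(t-s)\frac{X_j(s)}{v_s}.
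\]
For $n\ge d$ and $t\in I_n$, Eq.~\ref{Tangent} reads $X(t)=W\sum_{k=n-P}^{n-d}\zeta^k(t)$. Let $Z_k=\av{S[X]^2}/(\ell m_k)$, with $Z_k=0$ if $m_k=0$ or window $k$ is irregular. On the event of Lemma 2,
\begin{align}
m_n\le C\Gamma\sum_{k=n-P}^{n-d}Z_km_k .\label{Upper}
\end{align}
By Eq.~\ref{Tail}, the variables $\log(1+Z_k)$ are uniformly integrable.

\head{Lower bounds} A large norm does not ensure growth, since $X$ might be concentrated on neurons that do not fire. We follow a quantile instead. Let $\alpha_n(q)$ be the largest $\alpha$ such that $|X_j(t)|\ge\alpha$ on at least a fraction $q$ of the pairs $(j,t)$ with $t\in I_n$.

\stmt{Lemma 3} {\em There is a constant $q_0>0$ with the following property. For every fixed $q\in(0,1)$ and $l\in\{\kappa,\kappa+1\}$, the probability that window $n$ is regular and
\[
\alpha_{n+l}(q_0)<c(q)\sqrt\Gamma\,\alpha_n(q)
\]
is at most $\exp(-c(q)N^{1/5})$ for large $N$.}

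\pf In this proof $c$ and $C$ may depend on $q$. We may assume $\alpha_n(q)>0$ and divide $X$ by this $\G_n$-measurable number. At least $qN/2$ neurons then have $|X_j|\ge1$ on a fraction $q/2$ of $I_n$. Discard those with $U_j>A$ or $|V_j(t_n)-\psi_j|<1/A$. The first group has at most $A_0N/A^2$ members. Given $\G_{n-1}$, neurons fall into the second group independently, each with probability $O(1/A)$. For large $A=A(q)$, a $\G_n$-measurable set $\mathcal J$ of at least $qN/4$ neurons remains, except with probability $e^{-cN}$.

Fix $t\in I_{n+l}$ and condition on $\G_n$. By Eq.~\ref{Lag}, $t-D\in\Omega_n$. Hence $X(t)=X^0+W\zeta$, where $X^0$ is known and the contributions $\zeta_j$ of the spikes after $t_n$ are independent. Cut the real line into cells of length $\Theta=N^{1/5}$, one of them centered at $0$. Let $\sigma_j^2$ be the variance of $\zeta_j$ given the cell that contains it. We claim that
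\begin{align}
\E\sigma_j^2\ge c\ell\qquad(j\in\mathcal J).\label{Cell}
\end{align}

The left side is the least mean square error of a predictor of $\zeta_j$ that is constant on cells. As a function of the law it is monotone and superadditive. By Lemma 1(d) and Eq.~\ref{Lag}, the law of $\zeta_j$ dominates a mixture, of total weight at least $c$, of images of $v\,dv$ on $(0,1)$ under maps $v\mapsto y/v$ with $|y|\ge c$. By symmetry it suffices to treat the density $y^2/x^3$ on $x\ge y\ge c$.

Suppose first that $y\le N^{1/10}$. If the prediction in the central cell has modulus at most $N^{3/20}$, the range $2N^{3/20}\le x<\Theta/2$ contributes $cy^2\ell$ to the error. Otherwise the range $y\le x\le2y$ contributes $cN^{3/10}$. Suppose next that $y>N^{1/10}$. On $[y,2y]$ the density is at least $1/(8y)$, and half of this interval is covered by pieces of cells of length at least $N^{1/10}/4$. The error is then at least $cN^{1/5}$. This proves Eq.~\ref{Cell}.

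Put $e_i=\sum_{j\in\mathcal J}W_{ij}^2$. By Eqs.~\ref{Perron} and \ref{Dense}, both $\max_ie_i$ and $\av e$ are comparable to $g^2|\mathcal J|/N$, with constants independent of $q$. So $e_i\ge\av e/2$ for a fraction $8q_0$ of the rows, where $q_0$ does not depend on $q$. The terms $W_{ij}^2\sigma_j^2$ are independent in $j$ and at most $Cg^2\Theta^2/N$. By Eq.~\ref{Cell} and Hoeffding's inequality, all these rows satisfy
\[
\sum_jW_{ij}^2\sigma_j^2\ge\theta^2:=c\,\Gamma,
\]
except with probability $e^{-cN^{1/5}}$.

Now condition on the cells as well. The $\zeta_j$ stay independent, and each $W_{ij}\zeta_j$ varies by at most $Kg\Theta/\sqrt N=o(\theta)$. By the Berry--Esseen theorem, $|X_i(t)|\ge\theta/2$ with probability at least $1/2$ in each selected row, whatever the mean is. Take a smooth function $0\le\chi\le1$ that vanishes on $|x|\le1/4$ and equals $1$ on $|x|\ge1/2$. Then $F=\av{\chi(X(t)/\theta)}$ has mean at least $4q_0$.

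We apply the following inequality~\cite{BLM}. Let $F$ be a function of independent variables, and let $\delta_j$ be the largest change of $F$ that can be made, at the current point, by altering variable $j$. If $\sum_j\delta_j^2\le v$ everywhere, then $\PP(F<\E F-x)\le e^{-x^2/2v}$. In our case
\[
\sum_j(\partial_jF)^2\le\frac{C\|W\|^2}{N\theta^2}\le\frac CN,\qquad |\partial_j^2F|\le\frac CN .
\]
Taylor's formula gives $\sum_j\delta_j^2\le C(\Theta^2+\Theta^4)/N\le CN^{-1/5}$. So $F\ge2q_0$ except with probability $e^{-cN^{1/5}}$. By Fubini's theorem and Markov's inequality, this holds for half of all $t\in I_{n+l}$, with a similar exceptional probability. Then $\alpha_{n+l}(q_0)\ge\theta/4$. \eop

Write $\alpha_n=\alpha_n(q_0)$. Since $X=f$ on $[0,D]$, some window $k<d$ has $\alpha_k(q)\ge c$ with a fixed $q$. We work from now on with an event of probability $1-o(1)$ on which all windows up to $N^{K+1}$ are regular, $\alpha_{k+\kappa}\ge c$, and throughout this range
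\begin{align}
\min\{\alpha_{n+\kappa},\alpha_{n+\kappa+1}\}\ge c\sqrt\Gamma\,\alpha_n .\label{Lower}
\end{align}
Every integer $l\ge\kappa^2$ is a sum of terms $\kappa$ and $\kappa+1$, so Eq.~\ref{Lower} can be iterated over any such lag. With $n_*=\lfloor T/\Delta\rfloor$ we also have
\begin{align}
c\,\alpha_{n_*-1}^2\le e^{2T\lambda_N(T)}\le\mu_{n_*}.\label{Sandwich}
\end{align}
By passing to subsequences, it suffices to prove Theorem 1 when $\Gamma\to\infty$ and when $\Gamma$ has a finite positive limit.

\head{Strong coupling, $\Gamma\to\infty$} Since the support of $h'$ starts at $D$, Eq.~\ref{Main} gives $\lambda_*\sim(\log\Gamma)/(2D)$. By Eq.~\ref{Upper}, the running maximum of the $m_n$ grows during each time $D$ by at most a factor $C\Gamma(1+\sum Z_k)$, where the sum has a bounded number of terms. Hence $\log\mu_{n_*}\le(T/D+2)(\log\Gamma+O_P(1))$. By Eqs.~\ref{Lag} and \ref{Lower}, $\log\alpha_{n_*-1}^2\ge(T/(D+\delta)-C)\log(c\Gamma)$. Insert both bounds in Eq.~\ref{Sandwich}. As $\delta$ is arbitrary, Theorem 1 follows in this case.

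\head{Critical coupling} Now let $\Gamma$ have a finite positive limit, so that $g^2$ is of order $1/\ell$. Eq.~\ref{Lower} gives
\begin{align}
\alpha_{n+l}\ge c^l\alpha_n\quad(l\ge\kappa^2),\qquad \mu_n\ge c\,\alpha_n^2\ge c^n\quad(n\ge n_1:=d+\kappa+\kappa^2).\label{Chain}
\end{align}
By Eq.~\ref{Upper}, $\mu_{n_1}=O_P(1)$, and the positive parts of $\log(\mu_{n+1}/\mu_n)$ are uniformly integrable. Their sum over $n_1\le n\le n_*$ is thus $O_P(n_*)$. By Eq.~\ref{Chain}, so is the sum of the negative parts.

We now draw $n$ uniformly from $\{n_1,\dots,n_*\}$, independently of the network. Since $n_*\to\infty$, any fixed shift of $n$ has asymptotically the same law. It follows that
\begin{align}
\log(\mu_{n+l}/\mu_n)=O_P(1)\quad\text{for every fixed }l\in\mathbb Z.\label{Tight}
\end{align}
Inside $O_P$ and $o_P$ we may therefore write $\mu$ for any of these numbers. The next lemma shows that the perturbation is spread over the population.

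\stmt{Lemma 4} {\em For every $\epsilon>0$ there is an $A$ such that, for large $N$, with probability at least $1-\epsilon$,
\[
\int_{I_n}\av{X^2\,\mathbf 1\{X^2>A\mu_n\}}\,dt\le\epsilon\mu_n .
\]}

\pf Fix a large $x$ and a window $k$ that contributes to $I_n$. Set $\zeta_j^k$ to zero if neuron $j$ has a spike in $I_k$ slower than $1/N$, or if $S_j[X]^2>x\ell Nm_k$. By Eq.~\ref{Moments}, this changes nothing with probability at least $1-C/x-C/N$. Given $\G_k$, the modified variables are independent and bounded by $C(x\ell Nm_k)^{1/2}$, and their second moments sum to at most $C\ell Nm_k$.

Their means $\bar\zeta$ satisfy $\av{(W\bar\zeta)^2}\le Cg^2m_k=o_P(\mu)$. Their centered parts $\xi$ satisfy
\[
\E(W\xi)_i^4\le3\Big(\sum_jW_{ij}^2\E\xi_j^2\Big)^2+\sum_jW_{ij}^4\E\xi_j^4\le Cx\,(g^2\ell)^2m_k^2 .
\]
Sum over $k$. Outside an event of probability $C/x+o(1)$ we get $X=X'+X''$, with $\int\av{X'^4}=O_P(\mu^2)$ and $\int\av{X''^2}=o_P(\mu)$. Finally, $X^2\mathbf 1\{X^2>A\mu_n\}\le16X'^4/(A\mu_n)+4X''^2$. \eop

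\stmt{Lemma 5} {\em The weighted mean square obeys a renewal equation:
\[
\int_{I_n}\Big|Q(t)-\Gamma\int h'(t-s)^2Q(s)\,ds\Big|\,dt=o_P(\mu).
\]}

\pf The conditional moment bounds below are uniform in $t\in I_n$, so they may be integrated over $t$.

{\em Step 1: only slow spikes matter.} Call neuron $j$ good in window $k$ if $U_j\le\ell$ and $\|u_j\|_{C^1(\Omega_k)}\le\sqrt g$. By regularity, all but a fraction $o(1)$ of the neurons are good. On $I_k$, let $\phi_j$ be $X_j$ clipped at $\pm\sqrt{\ell\mu_k}$ if $j$ is good, and let $\phi_j=0$ otherwise. Lemma 4 gives $\av{\|X-\phi\|^2}=o_P(\mu)$. Put
\[
\mathcal V=[\ell^3N^{-1/2},\ell^{-3}],\qquad
z_j^k(t)=\sum_{s\in\mathcal S_j\cap I_k,\ v_s\in\mathcal V}h'(t-s)\frac{\phi_j(s)}{v_s},\qquad z=\sum_kz^k .
\]
By Eq.~\ref{Tail}, $\av{S[X-\phi]^2}=o_P(\ell\mu)$. With probability $1-O(\ell^{-2})$, no spike in $I_k$ is slower than $\ell^{-1}N^{-1/2}$. By Lemma 1(a,b), the part of $S_j[\phi]$ from the remaining speeds outside $\mathcal V$ has second moment at most $C\|\phi_j\|^2\log\ell$. Since $\|W\|^2\le C/\ell$,
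\begin{align}
\sup_{t\in I_n}\av{(X-Wz)^2}=o_P(\mu),\qquad \sup_{t\in I_n}\av{z^2}=O_P(\ell\mu).\label{Slow}
\end{align}

{\em Step 2: different spikes do not interfere.} Let $H=W^{\mathsf T}\operatorname{diag}(a\rho)W$. Then $\|H\|\le C/\ell$, and $H_{jj}=(1+o(1))g^2a_j$ by Eq.~\ref{Perron}. Let $\xi^k=z^k-\E[z^k|\G_k]$. By Eq.~\ref{Moments} the subtracted mean has mean square at most $Cm_k$. Together with Eq.~\ref{Slow} this gives
\[
Q(t)=N^{-1}\sum_{k,k'}\xi^k\cdot H\xi^{k'}+o_P(\mu).
\]
The clipping ensures $\E[(\xi_j^k)^2|\G_k]\le C\ell^2\mu_k$.

If $k'\ge k+2$, then $\xi^k$ is $\G_{k'}$-measurable. The term $(k,k')$ has conditional mean zero and variance at most $C\ell^2\mu_{k'}|H\xi^k|^2/N^2=O_P(\mu^2\ell/N)$.

If $k'\in\{k,k+1\}$, condition on $\G_k$. This fixes $\mu_{k+1}$, and it fixes $u$ and $X$ up to the end of $\Omega_{k+1}$. The pair $(\xi_j^k,\xi_j^{k'})$ is then a centered function of $B_j$ alone, so these pairs are independent. The off-diagonal entries of $H$ contribute a second moment of at most
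\[
CN^{-2}\ell^4(\mu_k+\mu_{k'})^2\sum_{j,j'}H_{jj'}^2=O_P(\mu^2\ell^2/N).
\]
In the diagonal part we change $\xi$ back to $z$ at a cost $o_P(\mu)$. Apply Lemma 1(b) on $I_k\cup I_{k+1}$ to the neurons that are good in window $k$. It shows that products of two different spikes contribute at most $Cg^2(m_k+m_{k+1})\log\ell=o_P(\mu)$ in conditional absolute mean. We are left with
\begin{align}
Q(t)=\frac1N\sum_{k,j}H_{jj}\sum_{s\in\mathcal S_j\cap I_k,\ v_s\in\mathcal V}h'(t-s)^2\frac{\phi_j(s)^2}{v_s^2}+o_P(\mu).\label{Diagonal}
\end{align}

{\em Step 3: averaging over the speeds.} Each $\phi_j(s)^2/v_s^2$ is at most $N\ell^{-5}\mu_k$. By Eq.~\ref{Moments}, the inner sum in Eq.~\ref{Diagonal} has conditional second moment at most $CN\ell^{-4}\mu_k\|\phi_j\|^2$. These sums are independent in $j$. Window $k$ therefore contributes a conditional variance of at most $C\ell^{-6}\mu_k^2$, and may be replaced by its conditional mean.

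Let $\tilde\rho_j(s)$ be the density of $(\eta_j(s),\dot\eta_j(s))$ at $(\psi_j,0)$ given $\G_k$. The densities of Lemma 1(a) are uniformly Lipschitz. So $p_s(\psi_j,v)=\tilde\rho_j(s)+o(1)$, uniformly over good $j$ and $v\in\mathcal V$. Also $\int_{\mathcal V}dv/v=\ell/2-6\log\ell$. Hence
\begin{align}
Q(t)=\Gamma\int h'(t-s)^2\av{a\tilde\rho(s)\phi(s)^2}\,ds+o_P(\mu).\label{Almost}
\end{align}

{\em Step 4: the perturbation cannot align with the inputs.} For fixed $s$, the $\tilde\rho_j(s)$ are independent and bounded, with means $\rho_j$. They are not independent of $X$, so we need a bound that is uniform over the possible values of $X$.

Consider all vectors $y$ with at most $N\ell^{-5}$ nonzero entries, each in $N^{-1}\mathbb Z\cap[-N,N]$. There are at most $\exp(CN\ell^{-4})$ of them. For each one, Hoeffding's inequality gives
\begin{align}
\big|\av{a(\tilde\rho(s)-\rho)\min\{(Wy)^2,\ell\}}\big|\le\ell^{-1/2}\label{Net}
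\end{align}
except with probability $2\exp(-cN\ell^{-3})$. The left side never exceeds $C\ell$. By a union bound its maximum over $y$ has expectation $o(1)$, uniformly in $s$. The same holds without the lattice condition, since rounding changes each $(Wy)_i$ by $O(N^{-1/2})$.

Now apply Eq.~\ref{Slow} to window $k$. The expected number of spikes with speed in $\mathcal V$ during the preceding $P$ windows is at most $CN\ell^{-6}$. So with probability $1-o(1)$, the vector $y=z(s)/\sqrt{\mu_k}$ has at most $N\ell^{-5}$ nonzero entries, all in $[-N,N]$, for every $s\in I_k$. By Eq.~\ref{Slow} and Lemma 4,
\[
\int_{I_k}\big\langle\,\big|\phi^2-\mu_k\min\{(Wy)^2,\ell\}\big|\,\big\rangle\,ds=o_P(\mu).
\]
We may therefore replace $\tilde\rho$ by $\rho$ in Eq.~\ref{Almost}, and then $\phi$ by $X$. \eop

\head{Long time growth} To extract the growth rate we use the reproductive value of renewal theory~\cite{Fisher}:
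\[
R(t)=\int_0^L\omega(\tau)Q(t-\tau)\,d\tau,\qquad
\omega(\tau)=\Gamma\int_\tau^Le^{-2\lambda_*(\tau'-\tau)}h'(\tau')^2\,d\tau' .
\]
Here $\omega(L)=0$ and $\omega'=2\lambda_*\omega-\Gamma h'^2$. By Eq.~\ref{Main}, $\omega(\tau)=e^{2\lambda_*\tau}$ on $[0,D]$. Hence $\dot R-2\lambda_*R$ is exactly the difference estimated in Lemma 5, and for every fixed $l\in\mathbb Z$,
\[
R((n+l)\Delta)=e^{2\lambda_*l\Delta}R(n\Delta)+o_P(\mu).
\]
Moreover $c\,m_k\le R((k+1)\Delta)\le C\mu_k$. Summing over the windows in $\mu_{n+J}$ gives $\mu_{n+J}\le Ce^{2\lambda_*J\Delta}\mu_n+o_P(\mu)$ for every fixed $J\in\mathbb Z$, with $C$ independent of $J$. Use this for $J$, and for $-J$ starting from $n+J$. With probability tending to one,
\begin{align}
\big|\log(\mu_{n+J}/\mu_n)-2\lambda_*J\Delta\big|\le C.\label{Block}
\end{align}

For the upper bound fix $J>0$. The positive part of $\log(\mu_{n+J}/\mu_n)$ is uniformly integrable. So the average of this logarithm over $n_1\le n\le n_*-J$ is at most $2\lambda_*J\Delta+C+o_P(1)$. The sum telescopes, and by Eq.~\ref{Upper} it is at least $J\log\mu_{n_*}-O_P(1)$. Therefore
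\begin{align}
n_*^{-1}\log\mu_{n_*}\le2\lambda_*\Delta+C/J+o_P(1).\label{FinalUpper}
\end{align}

For the lower bound we must exclude rare large losses, and for this we pass to $\alpha_n$. Some window $k\in[n-P,n]$ has $m_k\ge\mu_n/(P+1)$. Given $\epsilon>0$, Lemma 4 and Eq.~\ref{Tight} provide an $A$ such that, with probability at least $1-\epsilon$, half of this $m_k$ comes from values $X^2\le A\mu_n$. Then $\alpha_k(c/A)^2\ge c\mu_n$. Lemma 3 and Eq.~\ref{Chain} give $\alpha_{n+\kappa+\kappa^2}^2\ge c(\epsilon)\mu_n$. By Eq.~\ref{Tight}, the ratio $\mu_n/\alpha_n^2$ is tight. It is also at least $c$.

This ratio has asymptotically the same law at $n+J$ as at $n$. So Eq.~\ref{Block} implies
\[
\log(\alpha_{n+J}^2/\alpha_n^2)\ge2\lambda_*J\Delta-\sqrt J
\]
for all $n$ outside a fraction $\epsilon_{N,J}$ of the windows, where $\lim_{J}\limsup_N\E\,\epsilon_{N,J}=0$. For $J\ge\kappa^2$, Eq.~\ref{Chain} bounds the logarithm below by $-CJ$ in the exceptional windows too. Sum over $n_1\le n<n_*-J-\kappa^2$. The sum telescopes, and by Eq.~\ref{Chain} it is at most $J\log\alpha_{n_*-1}^2+C(J)$. Therefore
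\begin{align}
n_*^{-1}\log\alpha_{n_*-1}^2\ge2\lambda_*\Delta-J^{-1/2}-C\epsilon_{N,J}-o(1).\label{FinalLower}
\end{align}
Insert Eqs.~\ref{FinalUpper} and \ref{FinalLower} in Eq.~\ref{Sandwich}. Letting $N\to\infty$ and then $J\to\infty$ completes the proof of Theorem 1. \eop

\head{Strong input correlations} To prove Theorem 2 we condition on $f$, which is independent of the $B_j$. On bounded time intervals, $\int\av{f^4}=O_P(1)$ and $\av{a\rho f^2}\to\sigma^2$ in probability in $L^1$. Eq.~\ref{Upper} gains a term $C\int_{I_n}\av{f^2}$, so by induction $m_n=O_P(1)$ for each fixed $n$. We can thus use the proofs of Lemmas 4 and 5 for fixed $n$, with every normalization $\mu_k$ replaced by $1$. Three changes are needed.

First, $f$ is added to the part $X'$ in Lemma 4. Second, Eq.~\ref{Slow} now compares $X$ with $f+Wz$. In Step 2 this produces the term $\av{a\rho f^2}$ and cross terms $\av{a\rho f\,W\xi^k}$. The latter are conditionally centered, with variance at most $C\ell^2\|W\|^2\av{f^2}/N$, so they vanish. Third, Eq.~\ref{Net} is applied with $f(s)+Wy$ in place of $Wy$, which affects neither Hoeffding's inequality nor the number of vectors.

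There are no spikes before time $0$, and so
\[
Q(t)=\sigma^2+\Gamma_0\int_0^th'(t-s)^2Q(s)\,ds+o_P(1)\quad\text{in }L^1[0,T].
\]
Gronwall's inequality gives $Q\to\sigma^2M$. In terms of convolution powers, $M(t)=1+\sum_{k\ge1}\Gamma_0^k\int_0^t(h'^2)^{*k}$, which increases to the stated limit. \eop

\head{Discussion} We have located the transition to chaos in dense networks of threshold neurons and computed the Lyapunov exponent on both sides of it. Near the transition the perturbation is carried by the vanishing fraction of spikes that barely reach the threshold. Each decade of crossing speeds down to $N^{-1/2}$ contributes equally, and the signs and reciprocity of the connections drop out. Logarithms of related origin are known from small denominators in localization theory~\cite{AAT} and from rate networks with heavy tailed weights~\cite{Xie}. In the present model the weights are bounded and the heavy tail comes from spike generation.

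The results have definite limits. They concern infinitesimal perturbations. Finite ones can create or delete spikes and may grow even when the exponent is negative, as they do in integrate-and-fire networks~\cite{Tubes}. We do not take $T\to\infty$ at fixed $N$, because a single network-wide pause of length $L$ erases $X$ forever. We claim no rate of convergence in $N$, and expect it to be slow. The conditions on $W$ exclude sparse networks and dense networks that obey Dale's law. The inputs are independent across neurons and causally filtered, which excludes analytic correlation functions such as the example $1/\cosh(\tau/\tau_s)$ of Ref.~\cite{Source}. A reset would feed the factor $1/v_s$ back into the same neuron, and it remains open how this changes the scale of the transition.

\end{document}
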